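# How Many Labels Does a Decision Tree Split Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree grown by information gain must decide which attribute carries the most information about the class. With $K$-valued attributes and $S$ classes, minimax entropy estimators make this decision reliably from $n$ labeled instances once $n\ln n\gg KS$. We ask how many of these instances need a label.

If the learner chooses which $\ell$ instances to label, reliable splitting is possible if and only if $n\ln\ell\gg KS$ and $\ell\ln\ell\gg S$. Thus, in the effective sample size $n\ln n$, the first factor counts instances and the logarithm counts labels. If instead $K^\beta$ random instances are labeled, with $S$ fixed and $K/\ln K\ll n\ll K$, the smallest loss of information gain that can be guaranteed is a step function of $\beta$. We determine every step exactly. On the first nontrivial step, an optimal way to maximize information gain is to estimate the Gini index.

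## 1 Introduction

The ID3 algorithm [1] splits a node on the attribute with the largest estimated mutual information with the class. The plug-in estimate is badly biased on large alphabets, and Nowozin [2] proposed replacing it. Zhu, Jiao, Han and Weissman [3] studied the use of minimax rate-optimal entropy estimators [4, 5, 6] for this purpose. They showed that these estimators find the better of two attributes when $n\gg KS/\ln(KS)$, whereas the plug-in rule needs $n\gg KS$. The same logarithmic improvement is the best possible for estimating mutual information from labeled data [7].

These results count labeled instances. However, attribute values are often already recorded, while each label has to be paid for. It is therefore natural to ask which part of the sample requirement in [3] is a requirement on labels.

Schnapp and Sabato [8] introduced active feature selection by mutual information and evaluated their algorithms experimentally. They assume a pool so large that the attribute distributions are known and the fully labeled plug-in estimate is accurate. This excludes the regime in which minimax estimators matter.

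Several other works relate sparse observations to moments. Tian, Kong and Valiant [9] recover a population of coin biases from a few tosses per coin. Hernández [10] applies this view to the information of a sparse categorical feature, under an assumption that makes the frequencies of its values drop out. Zeng et al. [11] show that a known covariate distribution lets a variance-weighted treatment effect be estimated when the sample size is much larger than $\sqrt K$. Exponents of the form $1-1/k$ arise in Kong and Valiant's estimates of learnability [12]. In our problem the joint distribution is arbitrary, and the unlabeled data may be too few to learn even the distribution of one attribute.

### 1.1 Main contributions

1. For chosen labels, we characterize all $(n,\ell,K,S)$ for which the better attribute can be found. The converse covers every sequential labeling strategy. At $\ell=n$, the characterization recovers the sufficient condition of [3] and shows that it is necessary.

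2. For random labels and a fixed number of classes, we find the exact achievable tolerance when $K/\ln K\ll n\ll K$. For any $n\gg K/\ln K$, tolerance $\delta$ takes $K^{1-\Theta(\sqrt\delta)}$ labels. Without unlabeled instances, order $K/\ln K$ labels are needed.

As in the theorem of [3], the guarantees concern the information gain of the selected split. We make no claim about the test accuracy of the finished tree.

## 2 Preliminaries

Notation: logarithms are natural and $[K]=\{1,\dots,K\}$. We write $a\lesssim b$ for $a=O(b)$, $a\asymp b$ for $a=\Theta(b)$, and $a\gg b$ for $a/b\to\infty$. The probability simplex in $\mathbb R^S$ is $\mathcal M_S$, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Splitting with few labels

The data are $n$ independent copies of $(C,A_1,A_2)\sim P$, with class $C\in[S]$ and attributes $A_1,A_2\in[K]$. The learner sees all attribute values and at most $\ell\le n$ labels.

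- With *chosen labels*, it requests labels one at a time, using everything seen so far.
- With *random labels*, it receives the labels of the first $\ell$ instances.

It then outputs $\hat i\in\{1,2\}$, possibly at random, and incurs the regret
$$\mathrm{Reg}=\max_i I(C;A_i)-I(C;A_{\hat i}).$$
Following [3], a mistake at tolerance $\delta$ is the event $\mathrm{Reg}>\delta$. Let $e_{\rm ch}(\delta)$ and $e_{\rm rand}(\delta)$ denote $\inf\sup_P\mathbb P(\mathrm{Reg}>\delta)$ in the two models, the infimum being over all rules. A coin toss shows that both are at most $1/2$.

For an attribute $A$, let $p_a=P(A=a)$ and let $\eta_a\in\mathcal M_S$ be the law of $C$ given $A=a$. Maximizing information gain is the same as minimizing
$$H(C|A)=\sum_a p_aH(\eta_a).$$

### 2.2 Entropy estimation and polynomial approximation

We use two published facts.

**Fact 1** ([5, 6]). There is a universal $c_0>0$ such that, from $T\ge2$ samples on $M\le c_0T\ln T$ symbols, entropy can be estimated with root mean square error
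$$O\!\left(\frac{M}{T\ln T}+\frac{\ln M}{\sqrt T}\right).$$

**Fact 2** (see [5, 6]). The function $-x\ln x$ has polynomial approximations of degree $k$ with uniform error $O(k^{-2})$ on $[0,1]$.

For fixed $S$, define
$$E_k=\min_{\deg q\le k}\ \max_{\eta\in\mathcal M_S}|H(\eta)-q(\eta)|.$$

## 3 Theoretical results

We begin with chosen labels. The proof is in Appendix A.

**Theorem 1.** *Consider any sequence of parameters with $K\ge3$, $S\ge2$ and $2\le\ell\le n$. Then $e_{\rm ch}(\delta)\to0$ for every $\delta>0$ if and only if*
$$n\ln\ell\gg KS\qquad\text{and}\qquad \ell\ln\ell\gg S. \tag{1}$$
*Under (1), one rule works for all $\delta$, and it selects all its requests before seeing a label.*

*Moreover, if $\ell\to\infty$, $\ell\ge S^2$ and $n\le KS\le n\ln\ell$, the minimax expected regret is of order $KS/(n\ln\ell)$.*

For example, when $K=S$, the $n\gg S^2/\ln S$ instances of [3] remain necessary, but labeling $\ell\gg S/\ln S$ of them suffices. When $S$ is fixed and $n\asymp K$, any $\ell\to\infty$ suffices, however slowly it grows.

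Random labels behave differently. The next two results are proved in Appendix B.

**Theorem 2.** *Fix $S\ge2$, $k\ge1$ and $\beta$ with*
$$1-\frac1k<\beta<1-\frac1{k+1}.$$
*Let $K\to\infty$, $\ell=K^{\beta+o(1)}$ and $K/\ln K\ll n\ll K$. Then*
$$e_{\rm rand}(\delta)\to\begin{cases}0,&\delta>2E_k,\\[2pt] 1/2,&\delta<2E_k.\end{cases}$$
*If the condition $n\ll K$ is dropped, the first limit still holds, and the second holds for $\delta<E_k$.*

**Corollary 3.** *Fix $S$ and let $n\gg K/\ln K$. Let $\beta^*(\delta)$ be the infimum of the exponents $\beta$ for which $\lceil K^\beta\rceil$ random labels give $e_{\rm rand}(\delta)\to0$. Then $1-\beta^*(\delta)\asymp\sqrt\delta$ as $\delta\to0$, with constants depending only on $S$.*

The steps have a simple origin. Groups of $k$ labeled instances with a common attribute value start to appear at $\ell=K^{1-1/k}$, and they reveal polynomials of degree $k$ in $\eta_a$. Such groups overrepresent frequent values. The unlabeled instances remove this bias, even when most values never occur among them.

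## 4 Discussion

**The Gini index.** A best approximation to $H$ can be taken symmetric in the classes. Hence $2E_1=\ln S$, and no nontrivial guarantee is possible on the first step of Theorem 2.

A symmetric quadratic on $\mathcal M_S$ is an affine function of the Gini index $1-\|\eta\|^2$. The best one has positive slope. Indeed, a nonpositive slope forces error at least $E_1$, whereas $0\le H(\eta)-(1-\|\eta\|^2)<\ln S$ gives $E_2<E_1$. For $1/2<\beta<2/3$, the optimal rule of Theorem 2 therefore picks the attribute with the smaller estimated Gini impurity.

**Two classes.** Let $h$ be the binary entropy function. Symmetry gives $E_3=E_2$, so the Gini rule remains optimal for $2/3<\beta<3/4$. With $x=4y(1-y)$,
$$h(y)=\ln2-\sum_{j\ge1}\frac{(1-x)^j}{2j(2j-1)},$$
which is concave in $x$. Consequently
$$2E_2=\max_y\{h(y)-4y(1-y)\ln2\}\approx0.076.$$
Tolerance $0.08$ is thus achieved with $K^{1/2+o(1)}$ random labels among $n\gg K/\ln K$ instances. Without the unlabeled instances, inequality (7) below shows that the same tolerance needs $\Omega(K/\ln K)$ labels.

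## 5 Conclusion

The sample requirement for choosing a split separates into a requirement on instances and a much smaller one on labels. For chosen labels, the effective sample size is $n\ln\ell$. For random labels, the achievable tolerance is set by best polynomial approximation of a fixed degree.

Two cases of the random-label problem remain open. When $n\gtrsim K$, we locate the threshold only within $[E_k,2E_k]$. We also do not treat a growing number of classes in that model.

## A Proof of Theorem 1

### A.1 Achievability

We keep a random subset of the attribute values and spend all labels on it. This shrinks the alphabet together with the sample. Horvitz–Thompson weights correct for the subsampling. We first estimate the entropy of a single bit of the class.

**Lemma 4.** *Let $C'$ be a function of $C$ with at most $s$ values, and let $C''$ be an at most two-to-one function of $C'$. Put $\Delta=H(C'|C'',A)$. If $32\le m\le\lfloor n/2\rfloor$ and $1\le r\le m$, there is an estimator that requests at most $3m$ labels, selected without seeing any label, and satisfies*
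$$\mathbb E|\hat\Delta-\Delta|\lesssim\frac{Ks}{n\ln m}+\frac{rs}{m\ln m}+\frac1{\sqrt r}+\frac{\ln m}{\sqrt m}. \tag{2}$$

*Proof.* Put $n'=\lfloor n/2\rfloor$. Let $J_a$ count the value $a$ among the first $n'$ instances. Keep each value independently with probability
$$\kappa_a=\min\Big\{1,\frac{m+rJ_a}{n'}\Big\}.$$
Set $w_a=1/\kappa_a$ if $a$ is kept and $w_a=0$ otherwise. The number $K'$ of kept values satisfies $\mathbb EK'\le Km/n'+r$.

We have $1/\kappa_a-1\le n'/(r(1+J_a))$ and $\mathbb E(1+J_a)^{-1}\le1/(n'p_a)$. Hence, for any fixed $\varphi:[K]\to[0,1]$,
$$\mathbb E\Big(\sum_ap_a(w_a-1)\varphi(a)\Big)^2\le\sum_ap_a^2\,\mathbb E\Big(\frac1{\kappa_a}-1\Big)\le\frac1r. \tag{3}$$

Let $Z=\sum_ap_aw_a$ and $P^w(a,c)=w_aP(a,c)/Z$. Let $\Delta^w\in[0,\ln2]$ be $H(C'|C'',A)$ under $P^w$, with $\Delta^w=0$ if $Z=0$. Reweighting does not change the law of $C$ given $A$. Applying (3) with $\varphi(a)=H(C'|C'',A=a)$ and with $\varphi=1$ gives
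$$\mathbb E|\Delta^w-\Delta|\le\mathbb E|Z\Delta^w-\Delta|+\mathbb E|Z-1|\le2/\sqrt r.$$

Mark each of the next $n'$ instances independently, with probability $mw_a/n'\le1$ when its value is $a$. Given $w$, the number $T$ of marks is binomial with mean $mZ$. Given also $T$, the marked instances are independent draws from $P^w$. By (3) and Chebyshev's inequality,
$$\mathbb P(T\notin[m/4,3m])\le4/r+24/m.$$
On that event, request nothing and output $0$.

Otherwise, label the marked instances. Apply Fact 1 to both terms of
$$\Delta^w=H_{P^w}(A,C')-H_{P^w}(A,C''),$$
whose alphabets have size at most $K's$, and clip the difference to $[0,\ln2]$. If $K's>c_0T\ln T$, output $0$ instead. In either case, the conditional expected distance from $\Delta^w$ is
$$O\Big(\frac{K's}{m\ln m}+\frac{\ln m}{\sqrt m}\Big).$$
Taking expectations proves (2). ∎

Now suppose that $\varepsilon=S/(\ell\ln\ell)\le1$ and that $\ell$ is large. Write classes as strings of $d=\lceil\log_2S\rceil$ bits, and let $C^{(j)}$ be $C$ with its last $j$ bits deleted. The chain rule gives
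$$H(C|A)=\sum_{j=0}^{d-1}H(C^{(j)}|C^{(j+1)},A).$$
Apply Lemma 4 to term $j$ with
$$s_j=2^{d-j}\le2S\,2^{-j},\qquad m_j=\frac{\ell\,2^{-j/2}}{24},\qquad r_j=(2^j/\varepsilon)^{1/4}.$$
Since $2^j<S\le\ell\ln\ell$, for large $\ell$ we have
$$1\le r_j\le(\ell\ln\ell)^{1/4}\le\ell^{1/3}\le m_j.$$
In particular $\ln m_j\asymp\ln\ell$.

The two attributes together use at most $6\sum_jm_j\le\ell$ labels. All terms may share the same instances, because we only add expected errors. The first three terms of (2) form geometric series in $j$, with sums of order $KS/(n\ln\ell)$, $\varepsilon^{3/4}$ and $\varepsilon^{1/8}$. The fourth sums to $O(\ell^{-1/6}\ln^2\ell)$. Choosing the attribute with the smaller estimated conditional entropy therefore gives
$$\sup_P\mathbb E\,\mathrm{Reg}\lesssim\frac{KS}{n\ln\ell}+\Big(\frac S{\ell\ln\ell}\Big)^{1/8}+\ell^{-1/7}. \tag{4}$$
This tends to zero under (1).

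### A.2 A reduction to comparing two sources

In a lower bound, one attribute must not act as a noisy label for the other. The following construction prevents this.

Let $P^1,P^2$ be laws of $(V,Y)$, where $V=(U,W)\in[K_0]\times[S_0]$ and $Y\in\mathbb Z_s$. Draw $R$ uniformly from $\{1,2\}$, then $(V,Y)\sim P^R$, and an independent uniform $\sigma\in\mathbb Z_s$. Define
$$C=(W,Y+\sigma),\qquad A_i=\begin{cases}(R,U,\sigma),&R=i,\\ (R,U),&R\ne i.\end{cases}$$
This uses $sS_0$ classes and $(s+1)K_0$ values per attribute.

Given $R=i$, the conditional entropy of $C$ given $A_i$ is $H_{P^i}(W|U)+H_{P^i}(Y|V)$. Given the other attribute, it is $H_{P^i}(W|U)+\ln s$. Therefore
$$I(C;A_1)-I(C;A_2)=\tfrac12\big(H_{P^2}(Y|V)-H_{P^1}(Y|V)\big). \tag{5}$$

The splitting problem can be simulated from $N=n$ draws from each source, with $V$ visible and $Y$ available on request. If $K_0=1$, then $N=\ell$ draws suffice. In that case the attributes depend only on $(R,\sigma)$, so a draw is needed only when a new label is requested.

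### A.3 Sources that are hard to compare

The hard sources put much of their mass on rare values. A value that appears at least twice will be almost equally likely to have deterministic or fair labels, under either hypothesis. Write $\pi_j(x)=e^{-x}x^j/j!$.

**Lemma 5.** *For each integer $D\ge1$ there are a probability measure $\omega$ on $(0,\infty)$ and a function $\xi$ with $|\xi|\le1$ such that*
$$\int\xi\,d\omega\ge\frac27,\qquad\int\frac{d\omega}x\asymp D,\qquad\int x\,d\omega\le2,$$
*and*
$$\Big|\int\pi_j\,\xi\,d\omega\Big|\le4^{-D}\int\pi_j\,d\omega\qquad\text{for every }j\ge1. \tag{6}$$

*Proof.* Put $b=1/(24D)$, $x_0=b/10$, and $x_i=i^2b$ for $i\in[D]$. Let $l_i$ be the Lagrange basis polynomial of $x_i$ for the nodes $0,x_1,\dots,x_D$, evaluated at $x_0$. Then $x_0^j=\sum_{i=1}^Dl_ix_i^j$ for $1\le j\le D$. Also,
$$|l_i|\le\frac1{10i^2}\prod_{r\in[D]\setminus\{i\}}\frac{r^2}{|r^2-i^2|}=\frac1{5i^2}\prod_{r=1}^i\frac{D-r+1}{D+r}\le\frac{e^{-i^2/(2D)}}{5i^2}.$$
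Define the signed measure
$$\zeta=\delta_{x_0}-\sum_{i=1}^Dl_ie^{x_i-x_0}\delta_{x_i}.$$
Its atom at $x_i$, for $i\ge1$, has absolute mass at most $1/(5i^2)$, and these bounds sum to less than $1/3$. Thus $\int d\zeta\ge2/3$ and $1\le\int d|\zeta|\le4/3$.

By construction, $\int\pi_j\,d\zeta=0$ for $1\le j\le D$. For $j>D$,
$$\Big|\int\pi_j\,d\zeta\Big|\le\frac43\frac{(D/24)^j}{j!}\le\frac43\,8^{-j}.$$

Let $\omega'=|\zeta|+xe^{-x}dx$, whose mass lies in $[2,7/3]$. Let $\omega$ be its normalization, and let $\xi=d\zeta/d\omega'$. Since
$$\int\pi_j\,d\omega'\ge(j+1)2^{-j-2}\ge2^{-j-1},$$
(6) follows. The remaining claims follow from $\int d\zeta\ge2/3$ and
$$\frac1{x_0}\le\int\frac{d\omega'}x\le\frac4{3x_0}+1,\qquad\int x\,d\omega'\le x_0+\frac{Db}5+2\le3.\qquad∎$$

Use the reduction with $s=2$, and identify the values of $V$ with $\{0,\dots,M\}$, where $M=K_0S_0-1$. Assume $M\gg\ln\ell$. Take $D=\lceil\log_2(2\ell)\rceil$. As in the change of measure of [6], put
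$$\mu(dx)=\lambda\,\omega(dx)/x,$$
where $\lambda\asymp1/D$ makes $\mu$ a probability measure. Its mean is $\lambda$, its second moment is at most $2\lambda$, and $M\lambda\to\infty$. Set
$$\tau=\min\Big\{1,\frac{M\lambda}{4N}\Big\}\asymp\min\Big\{1,\frac M{N\ln\ell}\Big\}.$$

For $z=\pm1$, define a prior $\Pi_z$ on sources as follows.

- Independently for $v\in[M]$, draw $X_v\sim\mu$, and call $v$ *pure* with probability $(1+z\xi(X_v))/2$.
- At a pure value, $Y$ always equals one bit, drawn uniformly once for that value. At all other values, including $0$, $Y$ is a fresh fair bit.
- Give $v\in[M]$ probability $\tau X_v/\sum_uX_u$, and give $0$ probability $1-\tau$.

Under hypothesis $z$, draw $P^1\sim\Pi_z$ and $P^2\sim\Pi_{-z}$ independently.

*Separation.* Put $g=\int\xi\,d\omega$. Under $\Pi_z$, the sums $\sum_vX_v$ and $\sum_{v\text{ pure}}X_v$ have means $M\lambda$ and $M\lambda(1+zg)/2$. Both have variance at most $2M\lambda$. By (5),
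$$I(C;A_1)-I(C;A_2)=\frac{\tau\ln2}2\,\big(zg+o_P(1)\big).$$
Since $(\ln2)/7>1/11$, this difference has sign $z$ and magnitude greater than $\tau/11$ with probability tending to one.

*Indistinguishability.* Consider an observer who receives, from each source, $J_v\sim\mathrm{Poi}(X_v)$ items of each value $v\in[M]$. By Chebyshev's inequality, with probability tending to one there are at least $M\lambda/2$ items, while $N$ draws from the source contain at most $M\lambda/2$ nonzero values. In random order, the items are independent draws conditioned on $V\neq0$. The observer can thus simulate the $N$ draws, except with probability $o(1)$.

The law of the counts does not depend on $z$. Given the counts, the label vectors of different values are independent. If $J_v=1$, the single label is a fair bit. If $J_v=j+1\ge2$, the posterior of $X_v$ is proportional to $\pi_j\,d\omega$. By (6), the posterior probability that $v$ is pure then differs by at most $4^{-D}$ between the hypotheses. The same bound holds for the total variation distance between the two laws of its label vector.

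Let each request reveal the entire label vector of the value concerned. Coupling the two experiments request by request bounds their total variation distance by $\ell\,4^{-D}\le1/8$. We conclude that
$$e_{\rm ch}(\tau/11)\ge\frac7{16}-o(1). \tag{7}$$

### A.4 The converse

Suppose that (1) fails, and pass to a subsequence on which one of its two ratios is bounded. Take $S_0=\lfloor S/2\rfloor$.

- If $n\ln\ell\lesssim KS$, take $K_0=\lfloor K/3\rfloor$ and $N=n$.
- If $\ell\ln\ell\lesssim S$, take $K_0=1$ and $N=\ell$.

In both cases $\ell\ln\ell\le N\ln\ell\lesssim M+1$. If $\ell\to\infty$ along a further subsequence, then $M\gg\ln\ell$ and $\tau\gtrsim1$. So (7) gives failure at a fixed tolerance.

Otherwise $\ell$ is bounded. Take $V$ constant, let $Y$ be Bernoulli with parameters $1/2$ and $1/2+1/(8\ell)$ in the two sources, and let the hypotheses exchange the sources. The gap (5) is bounded away from zero, while the total variation distance is at most $1/8$. Again the mistake probability does not vanish.

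Finally, under the conditions of the last claim of Theorem 1, the first term of (4) dominates. With $K_0=\lfloor K/3\rfloor$ and $N=n$, we have $M\asymp KS\ge\ell\gg\ln\ell$ and $\tau\asymp KS/(n\ln\ell)$. Then (7) gives the matching lower bound. ∎

## B Proofs of Theorem 2 and Corollary 3

In B.1–B.3, constants may depend on $S$ and $k$.

### B.1 Achievability

Let $q$ attain $E_k$. Since coordinates sum to one on $\mathcal M_S$, there is a $k$-linear form $G$ with $q(\eta)=G(\eta,\dots,\eta)$. For each attribute we estimate
$$\Phi=\sum_ap_aq(\eta_a)$$
consistently, uniformly in $P$. As $|\Phi-H(C|A)|\le E_k$, choosing the smaller estimate then has regret at most $2E_k+o_P(1)$.

Put
$$N=\frac{\min\{n,K\}}{4k},\qquad m=\frac\ell{2k},\qquad\rho=\frac mN\to0.$$
Choose $t$ with $K/N\ll t\ll\ln K$, which is possible because $n\gg K/\ln K$.

Except with probability $o(1)$, the data supply $k$ independent samples, each with $\mathrm{Poi}(m)$ labeled and $\mathrm{Poi}(N-m)$ unlabeled instances. We work in this Poisson model. In sample $i$, the value $a$ occurs $J_{ia}\sim\mathrm{Poi}(Np_a)$ times, and each occurrence is labeled with probability $\rho$. Let $L_{ia}\in\mathbb Z^S$ count its labels by class. The pairs $(J_{ia},L_{ia})$ are independent over $i$ and $a$.

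We use alternating weights of the smoothed Good–Toulmin type [13]:
$$u(j)=\frac{(-t)^j\,j!}{(2j+1)!},\qquad f(x):=\mathbb E\,u(\mathrm{Poi}(x))=e^{-x}\,\frac{\sin\sqrt{tx}}{\sqrt{tx}}.$$
They satisfy $u(0)=1$, $|u(j)|\le e^t/(j+1)$ and $|f(x)|\le\min\{1,(tx)^{-1/2}\}$. Define
$$X_{1a}=\frac{L_{1a}}m,\qquad X_{ia}=\big(1-u(J_{ia})\big)\frac{L_{ia}}{\rho J_{ia}}\quad(2\le i\le k),$$
with $X_{ia}=0$ when $J_{ia}=0$. The estimator is
$$\hat\Phi=\sum_aG(X_{1a},\dots,X_{ka}).$$

*Bias.* We have $\mathbb EX_{1a}=p_a\eta_a$, and $\mathbb EX_{ia}=(1-f(Np_a))\eta_a$ for $i\ge2$. By independence and the Cauchy–Schwarz inequality,
$$|\mathbb E\hat\Phi-\Phi|\lesssim\sum_ap_a|f(Np_a)|\le\sum_a\sqrt{\frac{p_a}{tN}}\le\sqrt{\frac K{tN}}\to0.$$

*Variance.* Fix $a$ with $p_a>0$. First,
$$\mathbb E\|X_{1a}/p_a-\eta_a\|^2=\frac1{mp_a}.$$
Given $J_{ia}=j\ge1$, the vector $L_{ia}/(\rho j)$ has mean $\eta_a$ and mean squared error at most $1/(\rho j)$. Hence, for $i\ge2$ and all $j\ge0$,
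$$\mathbb E\big[\|X_{ia}-\eta_a\|^2\,\big|\,J_{ia}=j\big]\lesssim\frac{e^{2t}}{\rho(j+1)}.$$
Averaging over $j$ gives
$$\mathbb E\|X_{ia}-\eta_a\|^2\lesssim e^{2t}\min\Big\{\frac1\rho,\frac1{mp_a}\Big\}.$$

Expand $G(X_{1a}/p_a,X_{2a},\dots,X_{ka})-q(\eta_a)$ multilinearly around $\eta_a$. Each term contains a nonempty set of independent error vectors. Bound the one of smallest index using $1/(mp_a)$, and the others using $1/\rho$. This yields
$$\operatorname{Var}\hat\Phi\lesssim\sum_{a:\,p_a>0}p_a^2\,\frac{e^{2kt}}{mp_a\rho^{k-1}}=\frac{e^{2kt}N^{k-1}}{m^k}\le K^{k-1-k\beta+o(1)}\to0.$$
This argument does not use $n\ll K$.

### B.2 The converse for $n\ll K$

We use the standard duality between approximation and moment matching [14]. By the Hahn–Banach and Riesz theorems, there is a signed measure on $\mathcal M_S$ of total variation $2$ that annihilates polynomials of degree at most $k$ and integrates $H$ to $2E_k$. Its negative and positive parts are probability measures $\nu_0,\nu_1$ with equal moments up to degree $k$, and
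$$\int H\,d\nu_1-\int H\,d\nu_0=2E_k.$$
After averaging over permutations of the classes, both have mean $\mathbf u=(1/S,\dots,1/S)$.

Draw vectors $\eta_a$ and $\eta'_{a'}$, for $a,a'\in[K]$, independently. Under hypothesis 1, take $\eta_a\sim\nu_0$ and $\eta'_{a'}\sim\nu_1$. Under hypothesis 2, exchange the measures. Set
$$P(c,a,a')=\frac{S\,\eta_a(c)\,\eta'_{a'}(c)}{K^2Z},$$
where $Z$ normalizes. If $Z=0$, choose $P$ arbitrarily.

Let $\bar\eta,\bar\eta'$ be the two averages. The linear terms in $Z$ cancel:
$$Z=1+S\langle\bar\eta-\mathbf u,\bar\eta'-\mathbf u\rangle,\qquad\text{so}\qquad\mathbb E|Z-1|\le S/K.$$
The event $\Omega=\{|Z-1|\le(nK)^{-1/2}\}$ therefore has probability tending to one. On it, $Z^{-n}\le1+o(1)$ and $Z\ge1/2$.

The law of $(C,A_1)$ is $\eta_a(c)/K$ times the factor $S\bar\eta'(c)/Z$, which tends to one in probability for each $c$. By uniform continuity of $H$,
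$$H(C|A_1)=\frac1K\sum_aH(\eta_a)+o_P(1),$$
and likewise for $A_2$. Under hypothesis $b$, attribute $b$ is thus better by $2E_k+o_P(1)$.

It remains to show that the hypotheses cannot be distinguished. We view the data as a sparse graph, as in the analysis of block models [15]. Each instance is an edge joining its two attribute values in a bipartite multigraph on $K+K$ vertices. Call the data *good* if this graph is a forest and every component has at most $k$ labeled edges.

*The data are good with high probability.* Fix parameters in $\Omega$. An instance equals any given edge with probability at most $2S/K^2$. The expected number of cycles, including double edges, is at most
$$\sum_{r\ge1}(2Sn/K)^{2r}\to0.$$
A forest that is not good contains a subtree with exactly $k+1$ labeled edges and some number $j\ge0$ of unlabeled edges. There are at most $8^{k+1+j}$ rooted plane trees of this size with a marked set of edges, and two choices for the side of the root. The expected number of such subtrees is therefore at most
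$$\sum_{j\ge0}2K\Big(\frac{16S\ell}K\Big)^{k+1}\Big(\frac{16Sn}K\Big)^j\lesssim\frac{\ell^{k+1}}{K^k}\to0.$$

*Good data do not separate the hypotheses.* Omitting the factor $Z^{-n}$ from the likelihood defines a measure
$$Q_b(\text{data})=K^{-2n}\,\mathbb E_b\Big[\prod_{s\le\ell}S\,\eta_{a_s}(c_s)\,\eta'_{a'_s}(c_s)\prod_{s>\ell}S\langle\eta_{a_s},\eta'_{a'_s}\rangle\Big].$$
Suppose an unlabeled edge ends at a leaf. The vector at that leaf occurs in no other factor and has mean $\mathbf u$. Integrating it out replaces the edge's factor by $1$.

Remove such edges repeatedly. Afterwards every leaf lies on a labeled edge, so for good data every vertex has degree at most $k$. The remaining integrand has degree at most $k$ in each vector. Hence $Q_1=Q_2=:Q$ on good data.

Summing over the labels makes every edge unlabeled, and the same pruning then gives each forest mass $K^{-2n}$. Thus $Q(\text{good})\le1$. For any rule, including its internal randomness,
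$$\mathbb P_1(\hat i=1)+\mathbb P_2(\hat i=2)\le(1+o(1))\,Q(\text{good})+o(1)\le1+o(1).$$
It follows that $e_{\rm rand}(\delta)\to1/2$ for $\delta<2E_k$.

### B.3 The converse for arbitrary $n$

Use the construction of A.2 with $s=S$, $S_0=1$ and $K_0=\lfloor K/(S+1)\rfloor$. Let $V$ be uniform. Draw the conditional laws of $Y$ independently from $\nu_0$ in one source and from $\nu_1$ in the other. The two hypotheses exchange the sources.

The law of $(A_1,A_2)$ is now fixed. With probability $1-O(\ell^{k+1}/K^k)$, no value of $(R,V)$ receives more than $k$ labels. On this event, moment matching makes the law of the labels given the attributes identical under both hypotheses. By (5), the gap in information gain tends to $E_k$ in probability. Hence $e_{\rm rand}(\delta)\to1/2$ for $\delta<E_k$. ∎

### B.4 Proof of Corollary 3

Theorem 2 and monotonicity in $\ell$ give
$$\delta>2E_k\ \Rightarrow\ \beta^*(\delta)\le1-\frac1k,\qquad\quad\delta<E_k\ \Rightarrow\ \beta^*(\delta)\ge1-\frac1{k+1}.$$
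It therefore suffices to check the classical order $E_k\asymp k^{-2}$. Fact 2, applied to each coordinate, gives $E_k\lesssim S/k^2$.

For the lower bound, restrict to an edge of the simplex. Let $q_k$ be the best approximation of degree at most $k$ to the binary entropy $h$. Its error is at most $E_k$, and is $O(k^{-2})$. For $k$ a power of two, apply Markov's polynomial inequality twice to each difference $q_{2^i}-q_{2^{i-1}}$ and sum. This gives $\max|q_k''|\le Bk^2$ for a constant $B\ge2$. For $0<x\le1/2$,
$$2x\ln2\le2h(x)-h(0)-h(2x)\le4E_k+Bk^2x^2.$$
Taking $x=(\ln2)/(Bk^2)$ gives $E_k\gtrsim k^{-2}$. Monotonicity in $k$ extends this to all degrees. ∎
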